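\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\SL}{\textsc{Min-SLDPC}}
\newcommand{\DPC}{\textsc{Min-DPC}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A $(13/12+\varepsilon)$-approximation for isomorphic coupled-tasks\\ with compatibility constraints and idle time $a+b$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical coupled-tasks on a single processor, subject to a compatibility graph. Each task has two sub-tasks of lengths $a>b>0$, separated by an idle time $a+b$. Simonin, Darties, Giroudeau and K\"onig approximated the minimum schedule length within $\frac{3a+2b}{2a+2b}$, which lies between $\frac54$ and $\frac32$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio $\frac{13}{12}+\varepsilon$. It reads only the graph, and the path cover that it returns has this guarantee for all $a>b>0$ at once. On graphs for which a minimum path cover can be computed in polynomial time, we lower their ratio $\frac{1+\sqrt3}{2}\approx1.37$ to $\frac{8a+7b}{8a+6b}+\varepsilon<\frac{15}{14}+\varepsilon$.
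\end{abstract}

\section{Introduction}

A coupled-task consists of two sub-tasks separated by a delay of prescribed length, during which the processor may work on other tasks \cite{Shapiro}. Simonin, Darties, Giroudeau and K\"onig \cite{SDGK} use this model for the sensors of a torpedo, which send a pulse and later receive its echo. Some sensors interfere with each other, so two tasks may be interleaved only if they are adjacent in a given compatibility graph. The goal is to finish all tasks as early as possible. We improve both approximation results of \cite{SDGK}.

\subsection{Notations}

Let $G=(V,E)$ be the compatibility graph, with $n\ge2$ vertices.
\begin{itemize}
\item A set $X$ of edges is identified with the graph $(V,X)$. We write $V(X)$ for the set of vertices incident with $X$, and $\sd$ for symmetric difference.
\item A \emph{cover} is a set of edges whose components are paths. An isolated vertex counts as a path.
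\item A \emph{duo} is a component that consists of a single edge.
\item If $M$ has maximum degree at most $2$, then $p(M)=n-|M|$ is its number of path components and $q(M)$ is its number of duos.
\end{itemize}
Multigraphs may have loops. Logarithms are in base $2$.

\subsection{Main problem formulation}

The scheduling problem is
\[
1\,|\,\text{coupled-task},\ (a_i=a,\ b_i=b,\ L_i=a+b),\ G\,|\,C_{\max},\qquad a>b>0.
\]
By \cite[Section 2.1]{SDGK}, it is equivalent to \textsc{Minimum Schedule-Linked Disjoint-Path Cover} (\SL). A solution is a cover $P$ of $G$. The processing time is $n(a+b)$, each duo adds an idle time $a$, and each other path adds $a+b$. The schedule length is therefore $(a+b)\,c(P)$, where
\[
c(P)=n+p(P)-\beta q(P),\qquad \beta=\frac{b}{a+b}<\frac12 .
\]

\subsection{Related work}

Coupled-task problems are classified in \cite{OP} and surveyed in \cite{KSC}. The problem \SL{} is $\mathcal{NP}$-hard, and a maximum matching gives the ratio $\frac{3a+2b}{2a+2b}$ \cite{SDGK}. We know of no later ratio stated for it.

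Further bounds follow from the traveling salesman problem with distances $1$ and $2$, which amounts to minimizing $n+p(P)$, up to an additive $1$. Its ratio went from $\frac76$ \cite{PY} to $\frac87$ \cite{BK,AMP}, and recently to $\frac{11}{10}+\varepsilon$ with Zhong's tight analysis of exchanges of constant size \cite{Zhong}. Since $q(P)\le\min\{p(P),n/2\}$, a ratio $\rho$ for $n+p$ gives the ratio $\frac{3\rho}{3-\beta}$ for \SL. Table~\ref{tab} compares these bounds with ours.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
Graphs & Ratio & Supremum over $a>b$ & Ref.\\
\midrule
all & $\frac{3a+2b}{2a+2b}$ & $1.5$ & \cite{SDGK}\\
all & $\frac{11}{10}\cdot\frac{3a+3b}{3a+2b}+\varepsilon$ & $1.32+\varepsilon$ & from \cite{Zhong}\\
all & $\frac{13}{12}+\varepsilon$ & $\approx1.083+\varepsilon$ & Theorem~\ref{thm:main}\\
minimum path cover known & $\min\{\frac{a+b}{a},\frac{3a+2b}{2a+2b}\}$ & $\approx1.366$ & \cite{SDGK}\\
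minimum path cover known & $\frac{8a+7b}{8a+6b}+\varepsilon$ & $\approx1.071+\varepsilon$ & Theorem~\ref{thm:dpc}\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for \SL.}\label{tab}
\end{table}

\begin{remark}\label{rem}
Minimizing the number of paths, even exactly, does not give our ratios. Take a path $w_1u_1w_2u_2\dots w_tu_t$ and attach to every $w_i$ two pendant paths with two new vertices each. Deleting the $w_i$ leaves $3t$ components, so every cover has at least $2t$ paths. The cover by $t$ five-vertex paths and the $t$ isolated vertices $u_i$ is thus minimum, and it costs $8t$. The initial path together with $2t$ duos costs $(8-2\beta)t+1$. The quotient can be arbitrarily close to $\frac87$.
\end{remark}

\subsection{Contribution and organization of this paper}

Section~\ref{sec:ls} describes a local search with exchanges of logarithmic size and shows that it runs in polynomial time. Section~\ref{sec:main} proves the ratio $\frac{13}{12}+\varepsilon$. Section~\ref{sec:dpc} treats graphs for which a minimum path cover is available.

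The proof has two main ingredients. One is Lemma~\ref{lem:layout}, which keeps a large family of exchanges from closing short cycles, at the price of half an edge per vertex. The other is the treatment of duos. We analyse the same local optimum twice, once preserving its number of duos and once ignoring it, and combine the two inequalities with weights that depend on $\beta$.

Several tools come from earlier work. Moving a local optimum towards a reference solution by neutral exchanges, and then tracing an improvement back, is the method of Zhong \cite{Zhong} and of Noguchi and Terao \cite{NT}. The five-vertex obstruction at the end of a path also appears in \cite{Zhong}, and the rotations that expose it are those of P\'osa \cite{Posa}. The search for logarithmic exchanges follows Cygan \cite{Cygan}; Lemma~\ref{lem:dense} adapts his Lemma~3.8 (see also \cite{BF}). Deleting adjacent edges in pairs while keeping a graph connected is an idea from the theory of maximum genus \cite{Xuong}.

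\section{Computational complexity of the local search}\label{sec:ls}

Fix integers $g\ge5$ and $s\ge1$. A set $M\subseteq E$ is \emph{admissible} if it has maximum degree at most $2$ and no \emph{short} cycle, that is, no cycle of length at most $g$. For $X\subseteq E$, let $S_M(X)$ be the set of vertices at distance at most $g$ from $V(X)$ in the graph $M$. We call $X$ \emph{layered} if it has a partition into possibly empty sets $X_1,\dots,X_\ell$ such that
\[
\ell\le s\log n,\qquad |X_i|\le s,\qquad S_M(X_i)\cap S_M(X_j)=\emptyset\quad\text{whenever }|i-j|\ge2 .
\]
An \emph{improvement} of an admissible set $M$ is a set $X$ such that $M\sd X$ is admissible and one of the following holds:
\begin{enumerate}
\item[(a)] $X$ is layered and $p(M\sd X)<p(M)$;
\item[(b)] $|X|\le s$, $p(M\sd X)=p(M)$ and $q(M\sd X)>q(M)$.
\end{enumerate}
An admissible set without an improvement is \emph{stable}.

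\begin{lemma}\label{lem:time}
For fixed $g$ and $s$, given an admissible set $M_0$, a stable set $M$ with $p(M)\le p(M_0)$ can be computed in deterministic polynomial time.
\end{lemma}

\begin{proof}
Each improvement increases $(-p,q)$ lexicographically, so at most $(n+1)^2$ are applied. Those of kind (b) are found by enumeration. For kind (a) we use colour coding \cite{AYZ}.

The sets $S_M(X_i)$ of a layered set contain at most $r=O(\log n)$ vertices in total. By \cite{NSS}, one can construct in time $2^{O(r)}n^{O(1)}$ a family of $r$-colourings of $V$ such that every set of at most $r$ vertices is coloured injectively by some member. For each colouring, consider the sequences $X_1,\dots,X_\ell$, with $\ell\le s\log n$ and $|X_i|\le s$, in which consecutive sets are disjoint and $S_M(X_i)$, $S_M(X_j)$ share no colour for $|i-j|\ge2$. The union $X$ of such a sequence is layered, and every layered set arises for some colouring.

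The set $M\sd X$ is admissible if and only if, for each $i$, no vertex of $V(X_i)$ has degree above $2$ or lies on a short cycle. Follow a walk of at most $g$ edges in $M\cup X$ from $V(X_i)$. Its first vertex meets only layers with index within $1$ of $i$. Each further vertex of $V(X)$ on the walk widens this range by at most $1$. Hence the test for $i$ depends only on the $2g+3$ layers around $X_i$.

We can therefore build the sequence by dynamic programming. A state records the current index, the last $2g+3$ layers, the colours used by the earlier layers, and the net number of edges added. There are polynomially many states.
\end{proof}

\section{Approximation algorithm for \SL}\label{sec:main}

The algorithm computes a stable set $M$ from $M_0=\emptyset$ and deletes one edge from each cycle of $M$. The resulting cover $P$ satisfies
\begin{equation}\label{eq:out}
c(P)\le n+p(M)-\beta q(M)+n/g .
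\end{equation}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are $g$ and $s$ such that, for every graph $G$ and all $a>b>0$, the cover $P$ is a $(\frac{13}{12}+\varepsilon)$-approximate solution of \SL.
\end{theorem}

Fix $g\ge5$ and $\delta>0$. Below, \emph{constant} and \emph{bounded} refer to quantities that depend only on $g$ and $\delta$. The parameter $s$ is chosen last, as a sufficiently large constant. Let $M$ be stable, let $O$ be any cover, and put
\[
p=p(M),\qquad q=q(M),\qquad y=q(O),\qquad k=p(O)-y .
\]
Thus $c(O)=n+k+(1-\beta)y$. Distances are now measured in $\Gamma=M\cup O$. This graph has maximum degree at most $4$, so balls of bounded radius have bounded size.

We first replace $M$ by a set in which most path ends have a rigid form. We then build a multigraph $H$ in which every subgraph with more edges than vertices yields a way to save a path. Stability bounds the density of $H$, and this gives the ratio.

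\subsection{A normal form for the ends of the paths}

Let $N\subseteq\Gamma$ be admissible. Every path of $N$ has two \emph{ends}, which lie at the same vertex if the path is trivial. Consider the end $v_1$ of a path $v_1\dots v_m$. A \emph{chord} at $v_1$ is an edge $v_1v_i\in O$ with $3\le i\le\min\{g,m-1\}$ and $v_{i-1}v_i\in O$. Note that then $v_iv_{i+1}\notin O$. The end is
\begin{itemize}
\item \emph{terminal} if $\deg_O(v_1)\le\deg_N(v_1)$ and, in case $v_1$ lies in a duo of $O$, that edge belongs to $N$;
\item of \emph{type I} if it has a chord $v_1v_i$ and both $v_1v_2$ and $v_{i-2}v_{i-1}$ are in $O$;
\item of \emph{type II} if it has chords $v_1v_i$ and $v_1v_j$ with $i<j$, and at least one of $v_{i-2}v_{i-1}$ and $v_{j-2}v_{j-1}$ is in $O$.
\end{itemize}
In these three cases the end is \emph{settled}. Put $v^*=v_i$ for type I and $v^*=v_j$ for type II. The vertices from $v_1$ to $v^*$ form the \emph{blossom} of the end, and the next edge of the path is its \emph{exit edge}. Exit edges are not in $O$.

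We work in two modes. In mode A, the \emph{score} of $N$ is
\[
\bigl(-p(N),\ q(N),\ |N\cap O|,\ \text{number of settled ends}\bigr).
\]
In mode B, the coordinate $q(N)$ is omitted. A \emph{move at $v$} is a set $X\subseteq\Gamma$, with $V(X)$ within distance $2g$ of $v$, such that $N\sd X$ is admissible and has a lexicographically larger score. Moves serve only the analysis.

\begin{lemma}\label{lem:ends}
Let $v_1$ be an end of $N$, assumed in mode A not to lie in a duo of $N$. If it is not settled, or if its blossom meets the blossom of the other end of its path, then there is a move at $v_1$.
\end{lemma}

\begin{proof}
We use two exchanges.

(E1) Suppose that $v_1w\in O\setminus N$ is not a chord. Add it to $N$, and delete at most one edge as follows.
\begin{itemize}
\item If $w$ is in another component and $\deg_N(w)=2$, delete an edge of $N\setminus O$ at $w$.
\item If $w=v_m$ and $m\le g$, delete an edge outside $O$ from the new cycle.
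\item If $w=v_i$ with $i<m$, delete $v_{i-1}v_i$ if it is not in $O$. Otherwise $i>g$, and we delete $v_iv_{i+1}\notin O$.
\end{itemize}
The result is admissible. If nothing is deleted, $p(N)$ drops. Otherwise $p(N)$ is unchanged, $|N\cap O|$ grows, and no duo other than the path of $v_1$ is destroyed. So the score increases.

(E2) Suppose that there are chords $v_1v_i$ and $v_mv_h$ at the two ends, with $h\le i$. Then $h<i$, because $v_hv_{h+1}\in O$ and $v_iv_{i+1}\notin O$. Replace the path by
\[
v_{h-1}\dots v_1\,v_i\,v_{i-1}\dots v_h\,v_m\dots v_{i+1}.
\]
This adds two edges of $O$ and deletes two edges outside $O$. As $m\le2g$, it is a move. This proves the assertion about blossoms.

Now let $v_1$ be unsettled. A \emph{rotation} along a chord $v_1v_i$ replaces the path by $v_{i-1}\dots v_1v_i\dots v_m$. It preserves $p(N)$, $q(N)$ and $|N\cap O|$, and it permutes only the first $g-1$ vertices. The deleted edge is a chord at the new end. If some rotations make (E1) or (E2) applicable, the combined exchange is a move at $v_1$. Assume that this never happens. Then every edge of $O\setminus N$ at the current end is a chord, and rotations keep the other end settled if it was. It suffices to reach a settled end.

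Since $v_1$ is not terminal, it has an edge in $O\setminus N$. Rotate along it, and continue as long as the current end has a chord other than the edge just deleted. The end advances along a path of $O$ by two edges each time, so the process stops. Let $u_1u_2\dots$ be the final path and $u_1u_i$ its chord. If $u_1$ is not terminal, then $u_1u_2\in O$. If also $u_{i-2}u_{i-1}\in O$, the end has type I. Otherwise rotate back, obtaining $u_{i-1}\dots u_2u_1u_i\dots$. The first edge of this path is outside $O$. So its end is terminal or has two chords, and in the latter case $u_1u_2\in O$ shows that it has type II.
\end{proof}

\begin{lemma}\label{lem:normal}
In each mode there is an admissible set $N\subseteq\Gamma$ such that:
\begin{enumerate}
\item[(i)] $p(N)=p$, and $q(N)=q$ in mode A;
\item[(ii)] at most $\delta n$ vertices admit a move;
\item[(iii)] if $Y\subseteq\Gamma$, $N\sd Y$ is admissible and $p(N\sd Y)<p$, then there is $X\subseteq\Gamma$, within bounded distance of $V(Y)$, such that $M\sd X$ is admissible and $p(M\sd X)<p$.
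\end{enumerate}
\end{lemma}

\begin{proof}
Put $R=2g+4$. Whether exchanging a set $Y\subseteq\Gamma$ preserves admissibility, and how it changes each coordinate of the score, depend only on the current edges within distance $R$ of $V(Y)$. In particular, a move changes each coordinate by a bounded amount. Hence some linear combination of the coordinates, with constant weights, increases by at least $1$ under every move. Its absolute value is $O(n)$.

Start from $N_0=M$. While more than $\delta n$ vertices admit a move, choose a maximal set of them at pairwise distance greater than $4g+R$, and perform one move at each. These moves do not affect each other, and there are $\Omega(n)$ of them. So the process ends after a bounded number $T$ of rounds. Let $N_t$ be the set after round $t$. Then $N=N_T$ satisfies (ii).

Suppose that $Y\subseteq\Gamma$ and $N_t\sd Y$ is admissible. Put $W_t=V(Y)$. For $j=t,\dots,1$, retain the moves of round $j$ that have a vertex within distance $R$ of $W_j$, and add their vertices to $W_j$ to form $W_{j-1}$. Now start from $M$ and perform only the retained moves. By induction on $j$, the set obtained after round $j$ agrees with $N_j$ within distance $R$ of $W_j$. Thus every retained move, and finally $Y$, preserves admissibility and has its original effect on the score. The total exchange $X$ lies within distance $T(4g+R)$ of $V(Y)$.

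Apply this with $Y$ a move of the earliest round in which some move changes the number of paths or, in mode A, the number of duos. Then $X$ has bounded size, so it is layered with a single layer and is an improvement of $M$. Hence no such move exists. This gives (i), and (iii) follows by taking $t=T$.
\end{proof}

\subsection{From the normal form to an auxiliary graph}

Fix a mode and the set $N$ of Lemma~\ref{lem:normal}. From now on, we consider only blossoms of ends that admit no move. By Lemma~\ref{lem:ends} they are pairwise disjoint. A \emph{cap} is a duo of $O$ that is the first or last edge of a path of $N$, possibly its only edge. Caps avoid blossoms, since $v_1$ and $v^*$ have degree $2$ in $O$. Let $B$ be the number of blossoms, $\gamma$ the number of caps, and $x$ the number of duos of $N$ that are not caps.

\paragraph{Parts.}
We partition the vertices outside the caps into \emph{parts}. These are the blossoms and the following paths, called \emph{strips}:
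\begin{itemize}
\item each single vertex of a duo of $N$ that is not a cap;
\item what remains of any other path of $N$ after its blossoms and caps are removed, if anything remains;
\item each cycle of $N$, opened at an arbitrary edge.
\end{itemize}
Every blossom has a \emph{ring}, which is a cycle on its vertices, and a \emph{core}, which is a subpath of both the ring and $O$.

For type I, the ring is $v_1\dots v_iv_1$ and the core is $v_{i-2}v_{i-1}v_iv_1v_2$. These five vertices are distinct because $O$ has no cycle.

For type II, the ring is $v_1v_iv_{i-1}\dots v_2v_{i+1}\dots v_jv_1$, in which $v_2v_{i+1}$ is a \emph{fictitious} edge. The core is $v_{i-1}v_iv_1v_jv_{j-1}$, extended by one edge $v_{i-2}v_{i-1}$ or $v_{j-2}v_{j-1}$ of $O$. Since $v_1v_2$ and $v_iv_{i+1}$ are not in $O$, this is a subpath of the ring with six vertices.

A \emph{unit} is a core, or a single vertex of a part that lies in no core. Let $U$ be the number of units. A \emph{gap} is an edge of a strip, or an edge of a ring outside its core. Orient all strips and rings, so that every unit has a left and a right \emph{side}. In every blossom, one gap will be chosen as the \emph{main gap}.

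\paragraph{Switches.}
A \emph{switch} is a small modification of $N$ that makes room for a new edge at certain sides. We say that it \emph{serves} these sides.
\begin{itemize}
\item Every gap has a switch, which deletes it and serves the two sides next to it. For a fictitious gap, the switch instead deletes $v_1v_2$ and $v_iv_{i+1}$ and adds $v_1v_i$.
\item The switch of a main gap also deletes the exit edge and adds $v_1v^*$. If the exit edge leads to a strip, the switch serves that side of the strip too. If it leads to another blossom, the two main switches are merged into one.
\item An edge of $N$ between a cap and a strip, or an edge at which a cycle was opened, has a switch that deletes it and serves the adjacent sides. A duo of $N$ that is not a cap has a switch that deletes it and serves all four sides of its two vertices.
\item Every remaining side lies at an end of a path of $N$. It is served by its own \emph{free} switch, which changes nothing.
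\end{itemize}
Distinct switches modify disjoint sets of edges, and each non-free switch lowers the number of edges by exactly one. After any switches are applied, one edge can be attached at each side that they serve without creating a degree above $2$.

A blossom with $u$ units has $u$ gaps, and a strip with $u$ units has $u-1$. So a cycle of $N$ has as many non-free switches as units. A path of $N$ with $u$ units and $j$ caps has at most $u-1+j$. In total,
\begin{equation}\label{eq:sw}
\text{number of non-free switches}\ \le\ U-p+\gamma .
\end{equation}

\paragraph{Links.}
Join the paths of $O$ other than the caps into a single cycle, using $k+y-\gamma$ \emph{dummy} edges. Contracting the cores gives a cycle through all units. Its $U$ edges are the \emph{links}, and their half-edges are the \emph{ports}. Let $Q$ be the connected multigraph whose vertices are the parts and whose edges are the links.

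A \emph{layout} assigns the two ports of each unit to its two sides. For a single vertex, both assignments are allowed. For a core, each port must go to the side where its link is attached.

A \emph{passage} of a closed trail of $Q$ is a pair of ports by which the trail enters a part and then leaves it. It is \emph{blocked} in either of the following cases:
\begin{enumerate}
\item[(B1)] the part is a strip or a blossom of type I, and the two ports are both left or both right;
\item[(B2)] the part is a blossom of type I, exactly one of the two ports is on the core, and the main gap is at the side of the core opposite to that port.
\end{enumerate}
We shall see that a cycle created by switches and links is easily repaired if it has a blocked passage. The next lemma removes all other closed trails. The two links at a gap can be discarded for the price of one, because the switch of that gap is then no longer needed.

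\begin{lemma}\label{lem:layout}
There are a layout, a choice of main gaps, and a spanning subgraph $Q'$ of $Q$ in which every closed trail has a blocked passage, with the following property. Apart from dummy links, the only links missing from $Q'$ are those at the two sides of $\nu$ non-main gaps, called \emph{cancelled}, and at most $\sigma$ others, where
\begin{equation}\label{eq:loss}
2(\nu+\sigma)\le n-5B-2\gamma-2x .
\end{equation}
No link of $Q'$ has a port at a side of a cancelled gap.
\end{lemma}

\begin{proof}
If $U=0$, then $n=2\gamma$ and there is nothing to prove. Otherwise there is a dummy link. Call a part even or odd according to its number of units.

\emph{Step 1: orienting the links.}
We traverse $Q$ by closed walks. The port through which a part is first reached is its \emph{entry}. At that moment we match the ports of the part into \emph{transitions}, and a walk always leaves by the mate of the port at which it arrived.

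The transitions are the pairs of ports of a common unit, with one exception. Suppose that an odd blossom has its entry $f$ on a single vertex $w$, whose other port is $f'$. The other single vertices form two arcs between $w$ and the core, exactly one of which has odd size. Let $\kappa$ be the port of the core facing that arc, and $\kappa'$ its other port. These four ports are matched as $\{f,\kappa'\}$ and $\{f',\kappa\}$, and the second transition is called \emph{spare}.

To begin, declare a port of a dummy link to be the entry of its part, called the \emph{root}. Leave by its mate and walk until the walk closes. If a link is still unused, then some spare transition is unused. Indeed, otherwise the used ports would include, with each port, the other port of its unit, and the links form a single cycle through the units. Start a new closed walk at an unused spare transition, and repeat.

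Direct every link as it was traversed, so that its ports become a \emph{tail} and a \emph{head}, and order the links by time of traversal. Each transition contains exactly one head. The links ending at the entries of the non-root parts form a spanning tree of $Q$.

\emph{Step 2: deleting links.}
We group heads into \emph{couples}. A couple consists of two heads on the units at the two sides of a gap; a head on a core must face that gap. Every unit takes part in at most one couple.
\begin{itemize}
\item In a strip, every unit has one head. Leave the first head alone if the strip is odd, and couple the others in order.
\item In an even blossom, every unit has one head. Couple them around the ring, beginning with the core and the neighbour that its head faces.
\item In an odd blossom, leave the entry alone. If the entry is on the core, or if $f'$ is a head, the other heads lie one on each single vertex, and we couple them in order. Otherwise $\kappa$ is a head. We then couple the heads along the core and the odd arc, and separately along the even arc.
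\end{itemize}
To \emph{cancel} a couple and its gap is to delete the links of its two heads. Cancel every couple that contains no entry. A head coupled with an entry is called a \emph{second head}. Delete also the link at the lone head of each odd strip, unless that head is the entry, and the link at the second head of each even blossom of type II. Let $\sigma$ be the number of these single deletions. Finally, delete the dummy link at the entry of the root.

The spanning tree survives. Each part retains at most two heads, and if it retains two, they form a couple in a strip or in a blossom of type I. As long as such a couple can be cancelled without disconnecting the graph, cancel it. Let $Q'$ be the result and $\nu$ the total number of cancelled couples.

Let $t$ be the number of parts. Since $Q'$ is connected, $U-2\nu-\sigma-1\ge t-1$, that is,
\[
2(\nu+\sigma)\le U-t+\sigma .
\]
A part contributes to the right side its number of units, minus one, plus its number of single deletions. For a part with $m$ vertices, this is at most $m-5$ for a blossom of either type and at most $m$ for a strip. It is $0$ for a strip with one vertex, and there are at least $2x$ such strips. The parts contain $n-2\gamma$ vertices, so \eqref{eq:loss} follows.

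\emph{Step 3: the directed cycles of $Q'$.}
Suppose that links $e$ and $e'$ of $Q'$ enter the same part, and that $e$ lies on a directed cycle. This cycle avoids $e'$, so $e$ is not a bridge of $Q'-e'$. But $Q'-e-e'$ is disconnected, by the end of Step 2. Hence $e'$ is a bridge of $Q'$.

It follows that distinct directed cycles share no part. Otherwise, tracing both backwards from a common part, we would find two links that enter the same part and both lie on cycles.

Let $Z$ be a directed cycle and $\tau$ the tail of its earliest link. Let $\pi_Z$ be the part containing $\tau$, and $h$ the head at which $Z$ enters $\pi_Z$. A link of $Q'$ ending at an entry precedes all links leaving that part. So $h$ is not an entry, and must be a second head. Its transition therefore consists of the two ports of its unit, and no walk started there. The link leaving that unit thus comes later than the link of $h$. Consequently $h$ and $\tau$ lie on different units.

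\emph{Step 4: the layout.}
For each cancelled couple, put its two heads at the sides of its gap. The units of a couple that is not cancelled are not affected by this.

For each directed cycle $Z$, we block its passage $\{h,\tau\}$ in $\pi_Z$. If $h$ is on a single vertex, lay out the other units of $\pi_Z$ first, and then make $h$ left if $\tau$ is left and right otherwise. If $h$ is on the core, choose the gap at the other side of the core as the main gap. This gap is not cancelled, since the core is in no cancelled couple.

In every other part that retains two heads, at least one of them lies on a single vertex. Use this freedom to make both heads left or both right. Complete the layout arbitrarily. Choose the remaining main gaps among the gaps that are not cancelled; at most half of the gaps of a ring are cancelled.

Suppose that a closed trail of $Q'$ has no blocked passage. None of its passages consists of two heads. Indeed, in a part $\pi_Z$ one of the two links would be a bridge, and elsewhere the passage would be blocked. The trail has as many heads as passages, so each passage has exactly one head and the trail is directed. As directed cycles are disjoint, the trail is one of them. It then has a blocked passage, a contradiction.
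\end{proof}

Define a multigraph $H$ whose vertices are the switches, except those of cancelled gaps. Each non-dummy link of $Q'$ is an edge of $H$ between the switches that serve its ports. Each free switch also receives one extra loop. Then $H$ has at most $2n$ vertices and maximum degree at most $4$. By \eqref{eq:sw},
\begin{align}
|E(H)|-|V(H)|&\ge\bigl(U-2\nu-\sigma-(k+y-\gamma)\bigr)-(U-p+\gamma-\nu)\notag\\
&=p-k-y-(\nu+\sigma).\label{eq:surplus}
\end{align}
Give each switch an \emph{anchor}, namely the vertex of $G$ at one of the sides that it serves. A vertex anchors at most two switches. Blossoms have at most $g$ vertices, so the edges modified by a switch, and its incident links in $H$, lie within bounded distance of its anchor.

\begin{lemma}\label{lem:apply}
Let $F$ be a subgraph of $H$ with more edges than vertices. There is a set $Y\subseteq\Gamma$, within bounded distance of the anchors of $F$, such that $N\sd Y$ is admissible and $p(N\sd Y)<p$.
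\end{lemma}

\begin{proof}
Apply the switches of $F$ to $N$, and then add the links of $F$. A link that is already present is added as a parallel copy. The resulting multigraph $N'$ has maximum degree at most $2$. It has more edges than $N$, because $F$ has at most as many extra loops as free switches.

We claim that every short cycle $Z$ of $N'$, including any cycle of length $2$, contains an exit edge. Suppose not. The cycle avoids the caps, which receive no links and contain a vertex of degree $1$. It also avoids every undeleted duo of $N$, which receives no links either. So its edges other than links lie inside parts.

These edges alone form no short cycle. For strips this holds because $N$ is admissible. In a blossom whose fictitious switch was applied, they lie in the ring minus its fictitious edge. In any other blossom they lie in the cycle $v_1\dots v^*v_1$, and $v_1v^*$ is present only if the main gap was deleted. Hence $Z$ defines a closed trail of $Q'$.

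Consider a passage through a strip or a blossom of type I. If it visits a single vertex, it uses both sides of that vertex. Otherwise it follows an arc. The leftmost vertex of the arc keeps the edge on its right, so the switch serving its link cannot have deleted that edge, and the link is at a left side. Likewise the link at the rightmost vertex is at a right side. So (B1) fails.

Next, a passage starting at a port of a type I core must run along the core. It cannot stop at an inner vertex, and it does not take the exit edge. It therefore crosses the whole core, including $v_1v^*$, so the main switch was applied. If the main gap is at the far side of the core, the passage ends there, on the core. So (B2) fails too. This contradicts Lemma~\ref{lem:layout} and proves the claim.

For each short cycle $Z$, choose a blossom whose exit edge lies on $Z$. Its main switch was not applied, so $v_1$ has degree $1$ in $N'$. Replace the exit edge by $v_1v^*$. This opens $Z$ and attaches it to the path ending at $v_1$, without changing the number of edges or creating a cycle. Different cycles use different blossoms, so all repairs can be made. The result is admissible and larger than $N$. Every repaired cycle was short and contained an edge added by $F$, so all changes lie within bounded distance of the anchors.
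\end{proof}

\subsection{The density of the auxiliary graph}

To contradict stability we need a subgraph $F$ that yields a layered exchange. The following variant of \cite[Lemma 3.8]{Cygan} provides it.

\begin{lemma}\label{lem:dense}
For all $\eta>0$ and $\Delta$ there is $w$ with the following property. Let $J$ be a multigraph with $r\ge1$ vertices, at least $(1+\eta)r$ edges and maximum degree at most $\Delta$. Let \emph{closeness} be a reflexive symmetric relation under which each vertex is close to at most $\Delta$ vertices. Then $J$ has a subgraph $F$ with more edges than vertices, whose vertices can be split into a sequence of at most $4\log r+2$ classes of size at most $w$, so that close vertices lie in equal or consecutive classes.
\end{lemma}

\begin{proof}
Take a nonempty subgraph with at least $1+\eta$ times as many edges as vertices, and with as few vertices as possible. It has no vertex of degree at most $1$, no component that is a cycle, and no path of $\lceil1/\eta\rceil$ vertices of degree $2$, since any of these could be deleted. Suppress its vertices of degree $2$. We obtain a multigraph of minimum degree at least $3$, whose edges stand for paths or cycles of length at most $\lceil1/\eta\rceil$. Two edges \emph{conflict} if they contain close vertices. Each edge conflicts with at most $\Delta'$ edges, where $\Delta'$ depends only on $\eta$ and $\Delta$. Choose $d$ with $12\Delta'(4/5)^{d-1}\le1/12$.

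We grow a tree from a root, which forms level $0$. In step $i\ge0$, examine one at a time the edges at level $i$ that are not yet accepted. Reject an edge if it conflicts with an edge accepted in a step numbered at most $i-d$, and accept it otherwise. An accepted edge either reaches a new vertex, which joins level $i+1$, or is \emph{closing}. Stop at the second closing edge.

Let $n_i$ be the size of level $i$. Before the process stops, there is at most one closing edge. Let $c_i$ be its number of half-edges at level $i$, so that $\sum c_i\le2$. Then $n_1\ge3-c_0\ge1$. We show by induction that $n_{i+1}\ge\frac54n_i$ for every completed step $i\ge1$. We have $n_i\ge n_1\ge1+c_i$, and so $c_i\le\frac23n_i$. If $i<d$, no edge is rejected. Otherwise the number of edges accepted up to step $i-d$ is at most
\[
1+\sum_{j=1}^{i-d+1}n_j\le6\,n_{i-d+1}\le6(4/5)^{d-1}n_i .
\]
Rejected edges thus occupy at most $n_i/12$ half-edges at level $i$. Every vertex of that level has at least two half-edges besides the one to its parent. Hence $n_{i+1}\ge(2-\frac23-\frac1{12})n_i=\frac54n_i$.

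So the process stops within $4\log r+2$ steps. Take the two closing edges and the tree paths from their ends to the root. This subgraph has more edges than vertices. It has at most six edges from each step, and conflicting edges were accepted fewer than $d$ steps apart. Restore the suppressed vertices to obtain $F$. Group the steps into blocks of $d$, and assign each vertex of $F$ to the block of one edge containing it. These classes have the required properties.
\end{proof}

\begin{lemma}\label{lem:sparse}
If $s$ is a sufficiently large constant, then $|E(H)|-|V(H)|<\delta n$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:apply} and \ref{lem:normal}(iii), there is a constant $D$ with the following property. Every subgraph $F$ of $H$ with more edges than vertices gives a set $X\subseteq\Gamma$ such that $M\sd X$ is admissible, $p(M\sd X)<p$, and each edge of $X$ has both ends within distance $D$ of some anchor of $F$. Call two switches close if their anchors are at distance at most $2(D+g)$. Each switch is close to a bounded number of switches.

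If the assertion fails, Lemma~\ref{lem:dense} applies to $H$ with $\eta=\delta/2$. Take the subgraph $F$ that it provides, and the corresponding set $X$. Assign each edge of $X$ to the class of a switch whose anchor is within distance $D$ of both its ends. This gives at most $4\log(2n)+2\le10\log n$ sets $X_i$ of bounded size. If $S_M(X_i)$ meets $S_M(X_j)$, then classes $i$ and $j$ contain close switches, so $|i-j|\le1$. Thus $X$ is layered, and $M$ is not stable.
\end{proof}

\subsection{The performance ratio}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In either mode, let $z$ be the number of common duos of $N$ and $O$, and put $\gamma'=\gamma-z$. Then $q(N)=x+z$ and $\gamma'\le y-z$. Lemma~\ref{lem:sparse}, \eqref{eq:loss} and \eqref{eq:surplus} give
\begin{equation}\label{eq:key}
2p+5B+2\gamma'+2q(N)\le n+2k+2y+2\delta n .
\end{equation}

Next we count ends. At most $2\delta n$ ends admit a move. At most $2k$ terminal ends lie on the paths of $O$ that are not duos. Outside the common duos, exactly $\gamma'$ terminal ends lie on duos of $O$. By Lemma~\ref{lem:ends}, every other end outside the common duos has a blossom, except in mode A if it lies in a duo of $N$. Therefore
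\begin{align}
B+\gamma'&\ge2(p-q)-2k-2\delta n&&\text{in mode A},\label{eq:endsA}\\
B+\gamma'&\ge2(p-z)-2k-2\delta n&&\text{in mode B}.\label{eq:endsB}
\end{align}
Substitute $5B+2\gamma'\ge5(B+\gamma')-3(y-z)$ into \eqref{eq:key}. In mode A we have $q(N)=q$ and $z\ge0$, and \eqref{eq:endsA} yields
\begin{equation}\label{eq:A}
12p-8q\le(1+12\delta)n+12k+5y .
\end{equation}
In mode B we have $q(N)\ge z$, and \eqref{eq:endsB} yields $12p-5z\le(1+12\delta)n+12k+5y$. Since $z\le y$,
\begin{equation}\label{eq:B}
12p\le(1+12\delta)n+12k+10y .
\end{equation}

Both \eqref{eq:A} and \eqref{eq:B} concern only $M$ and $O$. Add them with weights $\frac32\beta$ and $1-\frac32\beta$:
\[
12(p-\beta q)\le(1+12\delta)n+12k+\bigl(10-\tfrac{15}{2}\beta\bigr)y .
\]
The inequality $10-\frac{15}2\beta\le13(1-\beta)$ is equivalent to $\beta\le\frac6{11}$, so it holds. By \eqref{eq:out},
\[
c(P)\le\frac{13}{12}\bigl(n+k+(1-\beta)y\bigr)+\Bigl(\delta+\frac1g\Bigr)n\le\Bigl(\frac{13}{12}+\delta+\frac1g\Bigr)c(O).
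\]
Choose $\delta=\varepsilon/2$ and $g\ge\max\{5,2/\varepsilon\}$, and let $O$ be optimal for the given $a$ and $b$. Neither $g$, $s$ nor $P$ depends on $a$ and $b$.
\end{proof}

\section{Instances with particular topologies}\label{sec:dpc}

The problem \textsc{Minimum Disjoint-Path Cover} (\DPC) asks for a cover with the fewest paths. It is polynomial on trees, cacti, interval graphs, bipartite permutation graphs and distance-hereditary graphs, among others; see the references in \cite[Section 4.1]{SDGK}. By Remark~\ref{rem}, such a cover may lose a factor close to $\frac87$ for \SL. It does better as a starting point for the local search.

\begin{theorem}\label{thm:dpc}
Fix $\varepsilon>0$. Given $G$ and an optimal solution of \DPC{} on $G$, one can compute in polynomial time a cover that is a $\bigl(\frac{8a+7b}{8a+6b}+\varepsilon\bigr)$-approximate solution of \SL{} for all $a>b>0$.
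\end{theorem}

\begin{proof}
Run the same algorithm with the given cover as $M_0$, and keep the notation of Section~\ref{sec:main}, with $O$ optimal for \SL. Lemma~\ref{lem:time} gives $p\le k+y$.

Work in mode A. The blossoms, the duos of $N$ and the $\gamma'$ remaining caps are pairwise disjoint, so $5B+2\gamma'+2q\le n$. We combine this with \eqref{eq:endsA} twice, using first $5B+2\gamma'\ge5(B+\gamma')-3y$ and then $5B+2\gamma'\ge2(B+\gamma')$:
\[
10p-8q\le n+10k+3y+10\delta n,\qquad 4p-2q\le n+4k+4\delta n .
\]
Add $\frac\beta8$ times the first inequality to $1-\frac54\beta$ times $p\le k+y$. Likewise, add $\frac\beta2$ times the second to $1-2\beta$ times $p\le k+y$. The two results give
\[
n+p-\beta q\le c(O)+\beta\min\Bigl\{\frac{n+y}{8},\ \frac n2-y\Bigr\}+\delta n .
\]
We have $c(O)\ge n+(1-\beta)y$. After division by $n+(1-\beta)y$, the first term of the minimum increases with $y$ and the second decreases. They are equal at $y=n/3$, with value $1/(8-2\beta)$. By \eqref{eq:out},
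\[
\frac{c(P)}{c(O)}\le1+\frac{\beta}{8-2\beta}+\delta+\frac1g\le\frac{8a+7b}{8a+6b}+\varepsilon .\qedhere
\]
\end{proof}

\section{Conclusion}

For identical coupled-tasks with $a>b>0$ and idle time $a+b$, the schedule length can be approximated within $\frac{13}{12}+\varepsilon$ on every compatibility graph. The ratio drops below $\frac{15}{14}+\varepsilon$ when \DPC{} is polynomial on that graph. The degree of the running time grows very quickly as $\varepsilon$ decreases, so a practical algorithm with a similar guarantee remains to be found. The case $a=b$, in which a triangle can be scheduled without idle time, is not covered by our results.

\end{document}
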